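# NEARLY EFFICIENT IMPORTANCE SAMPLING FOR GIBBS RANDOM FIELDS NEEDS NO PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

Small probabilities of average energies of a Gibbs random field are considered, for compact spins and summable translation-invariant potentials. The asymptotically efficient sampling potential is known to be unique, and it may have several phases. It is proved that an arbitrarily small loss $\varepsilon$ in the exponent of the second moment removes this obstruction. On any compact set of nonextreme levels, this loss is achieved by one finite-range translation-invariant potential that has a unique Gibbs distribution and whose Gibbs sampler, with free boundary conditions, has spectral gap at least $1-\varepsilon$ in every box. At a level strictly between two coexisting phases, the least worst-case burn-in time of a reversible single-site algorithm compatible with loss $\varepsilon$ is shown to be of exact order $1/\varepsilon$. The practical scope of the results is discussed.

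*AMS subject classifications.* Primary 60G60, 65C05; secondary 60F10, 82C20.

*Key words and phrases.* Gibbs random fields, rare events, asymptotic efficiency, Gibbs sampler, spectral gap, phase transition.

## 1. Introduction.

Let $P_n$ be a Gibbs random field with interaction potential $\mathscr U$ on a box $\Lambda_n\uparrow\mathbb Z^d$, and let $T_n$ be the average energy of a second potential $\mathscr G$. The spin space is compact, and both potentials are summable and translation invariant. A small probability
$$p_n(A)=P_n\{T_n\in A\}$$
can be estimated by averaging $1_{\{T_n\in A\}}\,dP_n/dQ_n$ over samples from another Gibbs field $Q_n$, with potential $\mathscr W$. The accuracy is governed by
$$v_{Q_n}(A)=E_{Q_n}\Big(1_{\{T_n\in A\}}\Big(\frac{dP_n}{dQ_n}\Big)^2\Big)\ \ge\ p_n^2(A).$$
Baldi, Frigessi and Piccioni [1] proved that, for a rare half-line with a nonextreme endpoint $u$, the two sides have the same exponential rate for exactly one potential, up to equivalence. This potential has the form $\mathscr U-t(u)\mathscr G$.

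When $d\ge2$ the samples are usually produced by a Markov process reversible for $Q_n$. If its spectral gap is $\gamma_n$, the asymptotic variance of the time average is at most
$$2\,v_{Q_n}(A)/\gamma_n. \tag{1.1}$$
It was observed in [1] that the two factors can be in conflict. In the Ising example given there, a whole interval of levels forces the efficient potential onto the coexistence line, where relaxation is slow. By uniqueness, no other efficient potential avoids the phase transition.

We ask whether this obstruction is stable. *Must a potential that loses only $\varepsilon$ in the exponent of $v_{Q_n}(A)$ still relax slowly, and if so, how slowly?*

The answer depends on how relaxation is measured. For the spectral gap there is no trade-off. For every $\varepsilon>0$ we construct a finite-range translation-invariant potential with loss at most $\varepsilon$ and a unique Gibbs distribution. With free boundary conditions, its Gibbs sampler has gap at least $1-\varepsilon$ in every box. The gap for independent spins is $1$, and no field has a larger one. No assumption on the temperature or on the phase diagram is needed.

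For the worst-case burn-in time there is a trade-off, and we determine its order. For the potential above, a suitable single-site rule has burn-in time $O(1/\varepsilon)$. If $u$ lies strictly between the energies of two coexisting phases, no summable potential with loss $\varepsilon$ and no reversible single-site rule can improve this order.

The closest earlier work concerns sampling distributions that bridge the modes of a target, as in umbrella sampling (Torrie and Valleau [15]). Madras and Piccioni [11] analyzed Metropolis chains for such mixtures. Bhatnagar and Randall [2] showed that tempering can remain exponentially slow at a mean-field first-order transition. Sinclair and Jerrum [14] obtained polynomial relaxation times by joining a target to a trivial distribution through its partial marginals, and Chen, Liu and Yang [6] use a path of noised versions of the target. Chak, Lelièvre, Stoltz and Vaes [5] optimize the sampling potential of a diffusion for asymptotic variance. These methods modify the distribution globally. We know of no earlier general construction that gives a fixed finite-range interaction, or a gap independent of the volume.

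We borrow the idea of a noising path and apply it inside one block. The path is given an exponential weight, which makes the resulting density superharmonic wherever it is large. We then spread the logarithm of this density over all translates of the block. The overlapping blocks interact strongly, but superharmonicity survives by convexity and turns the energy into a local Lyapunov function.

Section 2 fixes the notation. The main theorem is stated in Section 3, where the potential is constructed and its loss is estimated. Its relaxation is studied in Section 4. Section 5 contains the lower bound and the Ising example, and Section 6 describes the limits of the results.

## 2. Gibbs random fields and single-site dynamics.

For the standard facts below see Georgii [8], Chapter 15. Let $S$ be a compact metric space and $\rho$ a probability on $S$ with full support. The space $\mathscr B_s$ consists of the translation-invariant families $\mathscr U=\{U_V\}$ of continuous functions $U_V:S^V\to\mathbb R$, with $V\subset\mathbb Z^d$ finite, such that
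$$\|\mathscr U\|=\sum_{V\ni0}\|U_V\|_\infty<\infty.$$
The finite-volume $\mathscr U$-Gibbs distribution on $\Lambda$, with a given boundary condition (b.c.), has density proportional to $\exp(-\sum_{V\cap\Lambda\ne\varnothing}U_V)$ with respect to the product measure $\rho_\Lambda$. For free b.c. the sum is over $V\subset\Lambda$. The statistic $T_n$ is the corresponding sum for $\mathscr G$ on $\Lambda_n$, divided by $|\Lambda_n|$.

Write $p(\mathscr U)$ for the pressure and $\mathscr U_0=\sum_{V\ni0}U_V/|V|$. Let $\mathscr M_s$ be the set of stationary fields and $\Gamma_s(\mathscr U)$ the set of stationary $\mathscr U$-Gibbs distributions. Relative entropy is denoted by $H(\cdot|\cdot)$. The specific entropy $H(Q)$ of $Q\in\mathscr M_s$ is the limit, and also the supremum, of $|B|^{-1}H(Q_B|\rho_B)$ over cubes $B$. For any b.c.,
$$I_{\mathscr U}(Q):=H(Q)+E_Q(\mathscr U_0)+p(\mathscr U)=\lim_{n\to\infty}\frac{H(Q_{\Lambda_n}|P_n)}{|\Lambda_n|}. \tag{2.1}$$
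This function is affine and nonnegative, and it vanishes exactly on the nonempty set $\Gamma_s(\mathscr U)$.

The next statement collects Proposition 2.4, Theorem 2.5, formula (3.2) and Theorem 3.1 of [1]. As noted there, the b.c.'s of $P_n$ and $Q_n$ need not agree.

**PROPOSITION 2.1.** *The measures $p_n(\cdot)$ and $v_{Q_n}(\cdot)$ satisfy large deviations principles with speed $|\Lambda_n|$ and convex rate functions*
$$i(u)=\inf I_{\mathscr U}(Q),\qquad i_{\mathscr W}(u)=\inf\{2I_{\mathscr U}(Q)-I_{\mathscr W}(Q)\}, \tag{2.2}$$
*the infima being over $Q\in\mathscr M_s$ with $H(Q)<\infty$ and $E_Q(\mathscr G_0)=u$.*

*Let $(c_-,c_+)$ be the interior of $\{i<\infty\}$. For each $u\in(c_-,c_+)$ there is $t(u)\in\mathbb R$ such that $E_Q(\mathscr G_0)=u$ for some $Q\in\Gamma_s(\mathscr U-t(u)\mathscr G)$. Moreover $i_{\mathscr W}(u)\le2i(u)$, with equality exactly when $\Gamma_s(\mathscr W)=\Gamma_s(\mathscr U-t(u)\mathscr G)$.*

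Levels in $(c_-,c_+)$ are called *nonextreme*, and $2i(u)-i_{\mathscr W}(u)$ is called the *loss* of $\mathscr W$ at $u$. We shall use the identity
$$I_{\mathscr U}(Q)=I_{\mathscr U-t(u)\mathscr G}(Q)+i(u)+t(u)\big(E_Q(\mathscr G_0)-u\big). \tag{2.3}$$
By (2.1) it holds up to an additive constant, and minimizing over $\{E_Q(\mathscr G_0)=u\}$ shows that the constant is zero. In particular, $t(u)$ is a subgradient of $i$ at $u$, so it is bounded on compact subsets of $(c_-,c_+)$.

Now let $Q$ be a probability on $S^\Lambda$ with density proportional to $e^\Theta$, where $\Theta$ is continuous. Let $x^{j,s}$ be the configuration $x$ with $x_j$ replaced by $s$. Put $\nabla_{j,s}\phi(x)=\phi(x^{j,s})-\phi(x)$; the indices will often be omitted. A *single-site dynamics* for $Q$ has generator
$$\mathcal L\phi(x)=\sum_{j\in\Lambda}\int\lambda_j(x,s)\,\nabla_{j,s}\phi(x)\,\rho(ds),$$
with measurable rates $\lambda_j\ge0$ satisfying
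$$\int\lambda_j(x,s)\rho(ds)\le1,\qquad e^{\Theta(x)}\lambda_j(x,s)=e^{\Theta(x^{j,s})}\lambda_j(x^{j,s},x_j).$$
Thus the dynamics is reversible, and one unit of time corresponds to one sweep. Its Dirichlet form is
$$\mathcal E(\phi,\psi)=\frac12\sum_jE_Q\int\lambda_j\,\nabla\phi\,\nabla\psi\,d\rho,$$
and its *spectral gap* is $\inf_\phi\mathcal E(\phi,\phi)/\operatorname{Var}_Q\phi$.

With $g=\nabla_{j,s}\Theta(x)$, the *Gibbs sampler* has rates $e^g/\int e^g\,d\rho$ and the *Metropolis algorithm* has rates $\min(1,e^g)$. Testing on functions of one spin shows that the gap of the Gibbs sampler never exceeds $1$.

Finally, let $\bar d(\mu,\mu')=\sup|E_\mu\phi-E_{\mu'}\phi|$, the supremum being over measurable $\phi$ with $|\nabla\phi|\le1/|\Lambda|$. Time is denoted by $r$, and $\mu_r$ is the law at time $r$ of the process started from $\mu$. The *burn-in time* is
$$\tau=\sup_\mu\int_0^\infty\bar d(\mu_r,Q)\,dr. \tag{2.4}$$
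It measures the total bias that a bad start can produce in spatial averages such as $T_n$.

## 3. Importance sampling.

**THEOREM 3.1.** *Let $\mathscr U,\mathscr G\in\mathscr B_s$ and let $J\subset(c_-,c_+)$ be compact. There is a constant $C$ such that, for every $\varepsilon\in(0,1)$, some finite-range $\mathscr W\in\mathscr B_s$ has the following properties.*

(i) *The loss of $\mathscr W$ is at most $\varepsilon$ at every $u\in J$. More precisely,*
$$i_{\mathscr W}(u')\ge2i(u)+2t(u)(u'-u)-\varepsilon,\qquad u\in J,\ u'\in\mathbb R.$$

(ii) *There is exactly one infinite-volume $\mathscr W$-Gibbs distribution, stationary or not. For finite $V'\subset V$, a change of the b.c. outside $V$ changes the marginal on $V'$ by at most*
$$C_\varepsilon\sum_{j\in V'}e^{-c_\varepsilon\operatorname{dist}(j,V^c)}$$
*in total variation, where $C_\varepsilon,c_\varepsilon>0$ do not depend on $V$ or $V'$.*

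(iii) *In every box with free b.c., the Gibbs sampler and the Metropolis algorithm for $\mathscr W$ have spectral gap at least $1-\varepsilon$.*

(iv) *In every box with free b.c., some single-site dynamics for $\mathscr W$ has burn-in time at most $C/\varepsilon$.*

*If $\mathscr U$ and $\mathscr G$ have finite range, the range of $\mathscr W$ is at most $C\varepsilon^{-8}$.*

The proof occupies this section and the next. It suffices to treat small $\varepsilon$, and to obtain $7\varepsilon$ in (i) and $1-2\varepsilon$ in (iii). The letters $C,c$ denote positive constants depending only on $d,\rho,\mathscr U,\mathscr G$ and $J$. Throughout, $\varepsilon$ is small in terms of these data.

Choose $t_1\ge1$ with $|t(u)|\le t_1$ on $J$, and set
$$K=\max(1,\,2\|\mathscr U\|+2t_1\|\mathscr G\|),\qquad b=e^K.$$
Let $B=\{0,\dots,L-1\}^d$ and $m=L^d$, where $L$ is so large that
$$m\ge\varepsilon^{-8},\qquad\frac1m\sum_{V\cap B\ne\varnothing,\ V\not\subset B}\big(\|U_V\|_\infty+t_1\|G_V\|_\infty\big)\le\varepsilon. \tag{3.1}$$
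This is possible by summability. In the finite-range case one can take $L\le C\varepsilon^{-8}$. Put
$$a=\varepsilon m,\qquad\zeta=e^{-a/2}.$$

Let $f_t$ be the density of the $(\mathscr U-t\mathscr G)$-Gibbs distribution on $B$ with free b.c. To cover all levels at once we mix the tilts, as Glasserman and Juneja [9] do for independent variables:
$$\bar f=\frac1{2t_1}\int_{-t_1}^{t_1}f_t\,dt.$$
Then $\bar f$ is a probability density and $|\nabla\log\bar f|\le K$.

Let $E_j$ denote integration of the spin at $j$ with respect to $\rho$. The operator
$$N_q=\prod_{j\in B}\big(q+(1-q)E_j\big),\qquad0\le q\le1,$$
keeps each spin with probability $q$ and resamples it otherwise. Define
$$f=\int_0^1ae^{-aq}N_q\bar f\,dq,\qquad h=\log f,\qquad\Phi=\log\big(1+e^{-3a}f\big). \tag{3.2}$$
The potential of the theorem is
$$W_{B+y}(x)=-\frac1m\Phi(x_{B+y}),\quad y\in\mathbb Z^d,\qquad W_V=0\ \text{ for all other }V. \tag{3.3}$$

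**PROOF OF THEOREM 3.1(i).** We have $N_q\bar f\ge q^m\bar f$, so that $f\ge e^{-a}\bar f/(m+1)$. Since $|\partial_t\log f_t|\le2\|\mathscr G\|m$, we also have $\bar f\ge cf_t/m$ for $|t|\le t_1$. Therefore
$$\Phi\ge\log f_t-4a-C\log m. \tag{3.4}$$

Let $Q\in\mathscr M_s$. By (3.1), the mean energy per site in $B$ differs from $E_Q(\mathscr U_0-t\mathscr G_0)$ by at most $\varepsilon$. Tiling a large cube with copies of $B$ shows in the same way that $m^{-1}$ times the logarithm of the partition function of $B$ differs from the pressure by at most $\varepsilon$. Hence
$$-m^{-1}E_Q\log f_t\le E_Q(\mathscr U_0-t\mathscr G_0)+p(\mathscr U-t\mathscr G)+2\varepsilon. \tag{3.5}$$
Next, $E_Q(\mathscr W_0)=-m^{-1}E_Q\Phi$. The variational principle gives
$$p(\mathscr W)\le\frac1m\sup_Q\big\{E_Q\Phi-H(Q_B|\rho_B)\big\}\le\frac1m\log\int e^\Phi d\rho_B\le\frac{\log2}m.$$
Together with (3.4) and (3.5), this yields
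$$I_{\mathscr W}\le I_{\mathscr U-t\mathscr G}+7\varepsilon,\qquad|t|\le t_1.$$
Take $t=t(u)$, and let $Q$ have finite entropy and $E_Q(\mathscr G_0)=u'$. By (2.3),
$$2I_{\mathscr U}(Q)-I_{\mathscr W}(Q)\ge I_{\mathscr U-t\mathscr G}(Q)+2i(u)+2t(u'-u)-7\varepsilon.$$
The first term on the right is nonnegative, and (2.2) completes the proof. □

The remaining parts rest on the next lemma. For $x\in S^B$ consider the probability
$$\pi_x(dq)=ae^{-aq}N_q\bar f(x)\,dq/f(x)$$
on $[0,1]$, and put
$$\bar q(x)=\int q\,\pi_x(dq),\qquad\omega=1-e^{-\Phi},\qquad\alpha=\omega\bar q.$$
The lemma says that $\alpha$ controls the gradient, the drift and the size of $\Phi$, and that $\bar q$ does the same for $h$.

**LEMMA 3.2.** *The following inequalities hold on $S^B$:*
$$|\nabla h|\le\min(K,b^2\bar q),\qquad|\nabla\Phi|\le\min(K,b^2\alpha), \tag{3.6}$$
$$\sum_{j\in B}\int(e^{\nabla h}-1)\,d\rho\le1-a\bar q,\qquad\sum_{j\in B}\int(e^{\nabla\Phi}-1)\,d\rho\le\zeta-\frac{a\alpha}2, \tag{3.7}$$
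$$h\le bm\bar q,\qquad0\le\Phi\le2bm\alpha+\zeta. \tag{3.8}$$

**PROOF.** The class of positive functions $\psi$ with $|\nabla\log\psi|\le K$ contains $\bar f$ and the positive constants. It is stable under positive linear combinations and under each $E_j$. This gives the two bounds by $K$.

Fix $j$ and write $N_q\bar f=q\psi+(1-q)E_j\psi$, with $\psi$ in this class. Then
$$|\nabla_{j,s}N_q\bar f(x)|\le q\sup_{s'}\psi(x^{j,s'})\le qb\,N_q\bar f(x).$$
Integrating in $q$ gives $|e^{\nabla h}-1|\le b\bar q$. By the definition of $\Phi$,
$$e^{\nabla\Phi}-1=\omega\,(e^{\nabla h}-1). \tag{3.9}$$
Since $|z|\le b|e^z-1|$ for $|z|\le K$, (3.6) follows.

Let $\mathcal A=\sum_{j\in B}(E_j-1)$. The $E_j$ are commuting projections, so $\mathcal AN_q=-q\,\partial_qN_q$. Integration by parts gives
$$\mathcal Af=-ae^{-a}\bar f+\int_0^1ae^{-aq}(1-aq)N_q\bar f\,dq\le(1-a\bar q)f.$$
This is the first half of (3.7). By (3.9), the second sum in (3.7) is at most $\omega-a\alpha$.

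For $\psi$ in the class above, $q\psi+(1-q)E_j\psi\le(1+bq)E_j\psi$. Applying this at each site gives $N_q\bar f\le e^{bmq}$. Since $\int(f/N_q\bar f)\,d\pi_x\le1$, Jensen's inequality yields
$$h\le\int\log N_q\bar f\,d\pi_x\le bm\bar q.$$

It remains to prove the second halves of (3.7) and (3.8). If $bm\bar q\le a$, then $\omega\le\Phi\le e^{h-3a}\le\zeta$, and both follow. If $bm\bar q>a$, then $a\bar q>\varepsilon^2m/b\ge2$, so that $\omega\le a\alpha/2$, which gives (3.7). In this case, using $1+\Phi\le e^\Phi$, we also have
$$\Phi\le\omega(1+\Phi)\le\omega(2+bm\bar q)\le2bm\alpha.\qquad\square$$

If the potential may depend on the volume, Theorem 3.1 makes the exponent of the numerator in (1.1) and the limit of the denominator optimal together.

**COROLLARY 3.3.** *Let $u\in(c_-,c_+)$. Let $A=[u,\infty)$ with $t(u)\ge0$, or $A=(-\infty,u]$ with $t(u)\le0$. There are finite-range potentials $\mathscr W_n\in\mathscr B_s$ whose Gibbs distributions $Q_n$ on $\Lambda_n$, with free b.c., satisfy*
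$$\frac1{|\Lambda_n|}\log\frac{v_{Q_n}(A)}{p_n^2(A)}\to0,\qquad\gamma_n\to1,$$
*where $\gamma_n$ is the gap of the Gibbs sampler.*

**PROOF.** Since $t(u)$ is a subgradient and $i$ is continuous at $u$, the infimum of $i$ over $A$, and over its interior, is $i(u)$. Hence $|\Lambda_n|^{-1}\log p_n(A)\to-i(u)$. By (i), $i_{\mathscr W}\ge2i(u)-\varepsilon$ on $A$. For fixed $\varepsilon$, the first expression therefore has upper limit at most $\varepsilon$, while $\gamma_n\ge1-\varepsilon$ by (iii). Let $\varepsilon$ tend to zero slowly enough with $n$. □

## 4. Relaxation.

Fix a box $\Lambda$. Distances are taken in the maximum norm. Let
$$Y=\{y:B+y\subset\Lambda\},\qquad Y_j=\{y\in Y:j\in B+y\},$$
so that $|Y_j|\le m$. Write $h_y,\Phi_y,\bar q_y,\alpha_y$ for the functions of Section 3 evaluated on the block $B+y$. For a weight $w:\mathbb Z^d\to(0,1]$ put
$$\Theta_w=\frac1m\sum_{y\in Y}w_y\Phi_y,$$
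and write $\Theta$ when $w\equiv1$. The $\mathscr W$-Gibbs distribution $Q$ on $\Lambda$ with free b.c. has density proportional to $e^\Theta$.

We shall analyze an auxiliary dynamics that is slower than the Gibbs sampler. Its rates involve
$$\ell(g)=(e^g-1)/g,\qquad\ell(0)=1.$$
This is the logarithmic mean, used by Maas [10] to restore the chain rule for jump processes. Here it turns the drift of $\Theta$ into a convex function of $\Theta$.

Let $\kappa=e^{-2K}$ and $\delta=c_0\varepsilon$, where $c_0$ is fixed in Lemma 4.2. Let $\nu$ be either $\kappa$ or $e^{-2\zeta}$. Let $\chi$ equal $\nu$ on $[0,1]$, equal $\kappa$ on $[2,\infty)$, and be affine on $[1,2]$. Define
$$\xi_j(x)=\max_{y\in Y}\Big(\frac{h_y(x)}a-\frac\delta L\operatorname{dist}(j,B+y)\Big)_+,$$
with $\xi_j=0$ if $Y$ is empty, and set
$$\nu_j(x,s)=\chi\big(\xi_j(x)\vee\xi_j(x^{j,s})\big),\qquad\lambda_j(x,s)=\nu_j(x,s)\,\ell\big(\nabla_{j,s}\Theta(x)\big). \tag{4.1}$$
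The speed $\nu_j$ thus decreases gradually near blocks where $h$ is large. In this section $\mathcal L$ is the generator with rates (4.1) and $X_r$ is the corresponding process.

Since $h_y/a\le b/\varepsilon$, the rate $\lambda_j$ depends only on spins within distance
$$R=\lceil L+bL/(\varepsilon\delta)\rceil\le Cm^2$$
of $j$, and blocks with $|y-j|>R$ do not contribute to $\xi_j$.

**LEMMA 4.1.** *The rates (4.1) are reversible for $Q$. They are bounded above by the rates of the Gibbs sampler and by those of the Metropolis algorithm. If $h_y(x)\le a/2$ for all $y\in Y$ with $|y-j|\le R$, then $|\lambda_j(x,s)-\nu|\le\zeta$.*

**PROOF.** Both $\nu_j$ and $e^{\Theta(x)}\ell(\nabla\Theta)$ are symmetric in the pair $(x,x^{j,s})$, which gives reversibility.

Let $o\le K$ be the oscillation of $s\mapsto\Theta(x^{j,s})$. If $\xi_j(x)\ge2$, then $\nu_j=e^{-2K}$. If $\xi_j(x)<2$, then for $y\in Y_j$ we have $h_y(x)<2a$, and so
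$$0\le\Phi_y(x^{j,s})\le e^{K-a}\le\zeta\quad\text{for all }s.$$
In this case $o\le\zeta$. In both cases $\nu_j\le e^{-2o}$, and hence $\lambda_j\le e^{-o}$. The Gibbs and Metropolis rates are at least $e^{-o}$.

Under the last hypothesis, $\xi_j\le1$ both at $x$ and at $x^{j,s}$. Thus $\nu_j=\nu$ and $|\nabla\Theta|\le\zeta$. Since $|\ell(g)-1|\le|g|$ for $|g|\le1$, the claim follows. □

**LEMMA 4.2.** *Suppose that $|\log w_j-\log w_y|\le\delta$ whenever $|j-y|\le L$. If $c_0$ is small enough, depending only on $K$, then*
$$\mathcal L\Theta_w\le\sum_{y\in Y}w_y\Big(\frac\zeta m-\frac{\kappa\varepsilon}4\alpha_y\Big), \tag{4.2}$$
*and, for $z\in Y$,*
$$\mathcal Lh_z\le1-\frac{\kappa\varepsilon}2m\bar q_z+C\sum_{y\in Y:\,|y-z|<L}\alpha_y. \tag{4.3}$$

**PROOF.** In this proof $C$ depends only on $K$. Put $\bar\nu_y=\chi(\xi_y(x))\in[\kappa,1]$. For $y\in Y_j$ we have $|\xi_j(x)-\xi_y(x)|\le\delta$, and a change of one spin changes $\xi_j$ by at most $K/a\le\delta$. Since $\chi$ is 1-Lipschitz,
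$$|\nu_j(x,s)-\bar\nu_y|\le2\delta,\qquad y\in Y_j. \tag{4.4}$$

Fix $j$ and $s$, and let $g=\nabla\Theta=m^{-1}\sum_{y\in Y_j}\nabla\Phi_y$. By convexity of the exponential, with zero terms added if $|Y_j|<m$,
$$\ell(g)\,g=e^g-1\le\frac1m\sum_{y\in Y_j}\big(e^{\nabla\Phi_y}-1\big).$$
Using (3.6), the hypothesis on $w$ and (4.4), we obtain
$$\begin{aligned}
\lambda_j\nabla\Theta_w&\le\nu_jw_j\,\ell(g)g+\frac{C\delta}m\sum_{y\in Y_j}w_y\alpha_y\\
&\le\frac1m\sum_{y\in Y_j}w_y\Big\{\bar\nu_y\big(e^{\nabla\Phi_y}-1\big)+C\delta\alpha_y\Big\}.
\end{aligned}$$
Integrate in $s$, sum over $j$ and apply (3.7). This gives
$$\mathcal L\Theta_w\le\sum_{y\in Y}w_y\Big\{\frac\zeta m-\frac{\kappa\varepsilon}2\alpha_y+C\delta\alpha_y\Big\},$$
which implies (4.2) for small $c_0$.

For $j\in B+z$, use (3.6), (4.4) and the bounds $|\ell(g)-1|\le C|g|$ and $\nabla h_z\le e^{\nabla h_z}-1$. They give
$$\lambda_j\nabla h_z\le\bar\nu_z\big(e^{\nabla h_z}-1\big)+C\delta\bar q_z+\frac Cm\sum_{y\in Y_j}\alpha_y.$$
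Integrating, summing and applying (3.7) again yields (4.3). □

The next lemma shows that, whatever the initial configuration, the interaction in any given block soon becomes negligible.

**LEMMA 4.3.** *For every initial configuration, every $z\in Y$ and every $r\ge r_1:=\varepsilon^{-2}$,*
$$\mathbf P\{h_z(X_r)>a/2\}\le Ce^{-c\varepsilon^3m}.$$

**PROOF.** Take $w_y=e^{-\delta|y-z|/L}$, so that $\sum_yw_y\le Cm\varepsilon^{-d}$. Let $M=C_1/\varepsilon$, with $C_1$ a large constant, and put
$$\Psi=h_z+M\Theta_w,\qquad D=m\bar q_z+M\sum_{y\in Y}w_y\alpha_y.$$
Since $a\ge\varepsilon^{-7}$, we have $M\zeta m^{-1}\sum_yw_y\le1$. Also $w_y\ge e^{-1}$ for $|y-z|<L$. If $C_1$ is large enough, half of the negative term in $M\mathcal L\Theta_w$ therefore absorbs the last term of (4.3). Together with (3.8), this gives
$$\mathcal L\Psi\le2-\frac{\kappa\varepsilon}8D,\qquad\Psi\le2bD+1\le Cm\varepsilon^{-d-1}. \tag{4.5}$$
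By (3.6),
$$|\nabla\Psi|\le C/\varepsilon,\qquad\sum_j\sup_s|\nabla_{j,s}\Psi|\le b^2D.$$

Let $\theta_1=c_1\varepsilon^2$ with $c_1$ small, and let $\eta=\kappa\varepsilon/(32b)$. Recall that $\lambda_j\le1$ and that $e^v-1\le v+v^2$ for $|v|\le1$. For $0<\theta\le\theta_1$ we obtain
$$\begin{aligned}
\mathcal Le^{\theta\Psi}&\le\theta e^{\theta\Psi}\Big(2-\frac{\kappa\varepsilon}8D+\frac{C\theta}\varepsilon D\Big)\\
&\le\theta e^{\theta\Psi}\Big(2-\frac{\kappa\varepsilon}{16}D\Big)\le\theta e^{\theta\Psi}(3-\eta\Psi).
\end{aligned}$$

For $0\le r'\le r$ put $\theta(r')=\theta_1e^{-\eta(r-r')}$ and $F(r')=\mathbf E\exp\{\theta(r')\Psi(X_{r'})\}$. Since $\theta'=\eta\theta$, the last display gives $F'\le3\theta F$. Hence
$$\mathbf Ee^{\theta_1\Psi(X_r)}\le\exp\Big\{\theta_1e^{-\eta r}\sup\Psi+\frac{3\theta_1}\eta\Big\}.$$
For $r\ge r_1$ we have $e^{-\eta r}\le e^{-c/\varepsilon}$, so that $e^{-\eta r}\sup\Psi\le a/4$ by (4.5). Since $h_z\le\Psi$, Markov's inequality bounds the required probability by $Ce^{-\theta_1a/4}$. □

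We now realize all copies of the process on one probability space. Each site of $\mathbb Z^d$ carries an independent Poisson clock of rate $1$. Each ring carries independent marks $s\sim\rho$ and $\upsilon$, the latter uniform on $[0,1]$. At a ring at $j\in\Lambda$, a copy in state $x$ moves to $x^{j,s}$ if $\upsilon\le\lambda_j(x,s)$. Put
$$\Delta_j(x)=\int|\lambda_j(x,s)-\nu|\,\rho(ds).$$
For two copies $X,X'$ and $0\le r_0\le r$, we claim that
$$\mathbf P\{X_r(j)\ne X'_r(j)\}\le e^{-\nu(r-r_0)}+\int_{r_0}^re^{-\nu(r-r')}\,\mathbf E\big[\Delta_j(X_{r'})+\Delta_j(X'_{r'})\big]\,dr'. \tag{4.6}$$

To see this, call a ring *open* if $\upsilon\le\nu$. Call it *irregular* if one of the copies rejects it although it is open, or accepts it although it is not. Suppose that $j$ has an open ring in $(r_0,r]$, and no irregular ring from the last open one up to time $r$. Then the copies agree at $j$ at time $r$. The first term in (4.6) is the probability that there is no open ring. The second bounds the expected number of irregular rings not followed by an open one.

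The proof of the next lemma is a path coupling argument in the sense of Bubley and Dyer [3], applied over a long time step.

**LEMMA 4.4.** *Let $r_2=\sqrt m$. For all initial configurations, all $j\in\Lambda$ and all $r\ge0$,*
$$\mathbf P\{X_r(j)\ne X'_r(j)\}\le e^{-(\nu-\varepsilon)(r-r_2)}.$$

**PROOF.** By (3.1),
$$\varepsilon^3m\ge m^{5/8},\qquad r_1\le m^{1/4},\qquad\varepsilon r_2\ge m^{3/8}.$$
Put $n_R=(2R+1)^d$. For $r\ge r_1$, Lemmas 4.1 and 4.3 give
$$\mathbf E\Delta_j(X_r)\le\zeta+Cn_Re^{-c\varepsilon^3m}\le\kappa e^{-r_2}.$$
By (4.6) with $r_0=r_1$,
$$\mathbf P\{X_{r_2}(j)\ne X'_{r_2}(j)\}\le\varrho:=3e^{r_1-\nu r_2}. \tag{4.7}$$

A *path* of length $l$ from $k$ to $j$ consists of sites $k=k_0,\dots,k_l=j$, with consecutive sites at distance at most $R$, together with rings at $k_1,\dots,k_l$ at increasing times. In a time interval of duration $r$, the expected number of paths of length $l$ with a given first site, or with a given last site, is at most
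$$(n_Rr)^l/l!,\quad\text{which is at most }e^{-l}\text{ when }l\ge e^2n_Rr. \tag{4.8}$$
Let $\varphi(j-k)$ be the probability that there is a path from $k$ to $j$ in $(0,r_2]$. With $l_0=\lceil e^2n_Rr_2\rceil$, (4.8) gives $\sum_{|j|>l_0R}\varphi(j)\le e^{-r_2}$. Therefore
$$\Sigma:=\sum_{j\in\mathbb Z^d}\min(\varrho,\varphi(j))\le(2l_0R+1)^d\varrho+e^{-r_2}\le m^Ce^{r_1-\nu r_2}\le e^{-(\nu-\varepsilon)r_2}.$$

A new disagreement can appear only at a ring within distance $R$ of an existing one. So if the initial configurations differ only at $k$, a disagreement at $j$ requires a path from $k$ to $j$. For general $x,x'$, interpolate by changing one spin at a time, and use (4.7) at each step. This gives
$$\mathbf P\{X_{r_2}(j)\ne X'_{r_2}(j)\}\le\sum_k\min(\varrho,\varphi(j-k))\,1_{\{x_k\ne x'_k\}}.$$
By the Markov property, $\max_j\mathbf P\{X_r(j)\ne X'_r(j)\}$ is multiplied by at most $\Sigma$ over every interval of length $r_2$. The lemma follows. □

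**PROOF OF THEOREM 3.1(iii).** Take $\nu=e^{-2\zeta}$, and start $X'$ from $Q$. For bounded $\phi$, Lemma 4.4 gives
$$\|e^{r\mathcal L}\phi-E_Q\phi\|_\infty\le2\|\phi\|_\infty|\Lambda|\,e^{-(\nu-\varepsilon)(r-r_2)}.$$
Letting $r\to\infty$, we see that the spectral measure of $\phi-E_Q\phi$ for $-\mathcal L$ has no mass below $\nu-\varepsilon$. Bounded functions are dense in $L^2(Q)$, so the gap of $\mathcal L$ is at least $\nu-\varepsilon\ge1-2\varepsilon$. By Lemma 4.1, the Dirichlet forms of the Gibbs sampler and of the Metropolis algorithm dominate that of $\mathcal L$. □

**PROOF OF THEOREM 3.1(ii).** We use the standard passage from mixing in time to mixing in space; see Dyer, Sinclair, Vigoda and Weitz [7]. Given $V$, choose $\Lambda$ to contain every block that meets $V$. If the clocks outside $V$ are switched off, the dynamics (4.1) is reversible for the $\mathscr W$-Gibbs distribution on $V$ with the frozen spins as b.c. Let $Z,Z'$ be two such stationary processes, with different b.c.'s and the same clocks. Fix a large time $r^*$.

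For $j\in V$ let $l=\operatorname{dist}(j,V^c)/R$ and $r=l/(e^2n_R)$. At time $r^*-r$, start unrestricted copies $X,X'$ from the current states of $Z,Z'$. Unless some path joins $V^c$ to $j$ during $(r^*-r,r^*]$, we have $X(j)=Z(j)$ and $X'(j)=Z'(j)$ at time $r^*$. Such a path has length at least $l$. By (4.8) and Lemma 4.4,
$$\mathbf P\{Z_{r^*}(j)\ne Z'_{r^*}(j)\}\le2e^{-l}+e^{-(\nu-\varepsilon)(r-r_2)}\le C_\varepsilon e^{-c_\varepsilon\operatorname{dist}(j,V^c)}.$$
Summing over $j\in V'$ gives the total variation bound. Uniqueness follows by letting $V\uparrow\mathbb Z^d$. □

**PROOF OF THEOREM 3.1(iv).** Take $\nu=\kappa$, so that the rates are simply $\kappa\,\ell(\nabla\Theta)$. By (3.6), $\sum_j\Delta_j\le C\sum_y\alpha_y$, and by (3.8), $0\le\Theta\le C|\Lambda|$. Dynkin's formula and (4.2) with $w\equiv1$ then give, for any initial law,
$$\int_0^{r_2}\mathbf E\sum_j\Delta_j(X_r)\,dr\le\frac C\varepsilon\Big(\sup\Theta+\frac{\zeta r_2|\Lambda|}m\Big)\le\frac{C|\Lambda|}\varepsilon.$$
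Start $X$ from $\mu$ and $X'$ from $Q$. Then
$$\bar d(\mu_r,Q)\le\frac1{|\Lambda|}\sum_j\mathbf P\{X_r(j)\ne X'_r(j)\}.$$
By (4.6) with $r_0=0$, the integral of the right side over $[0,r_2]$ is at most $C/\varepsilon$. By Lemma 4.4, its integral over $[r_2,\infty)$ is at most $1/(\kappa-\varepsilon)$. □

## 5. Phase coexistence.

When the efficient potential has a first-order transition, part (iv) cannot be improved. A nearly efficient potential must give each phase a small excess free energy, and a state with little free energy to dissipate can only move slowly. The second step follows the method of Otto and Villani [13].

**THEOREM 5.1.** *Let $u\in(c_-,c_+)$. Suppose that $Q^-,Q^+\in\Gamma_s(\mathscr U-t(u)\mathscr G)$ and that $u_\pm=E_{Q^\pm}(\mathscr G_0)$ satisfy $u_-<u<u_+$. Write $u=\pi_-u_-+\pi_+u_+$ with $\pi_-+\pi_+=1$, and put*
$$\pi_*=\min(\pi_-,\pi_+),\qquad\Delta=\frac{u_+-u_-}{2\|\mathscr G\|}.$$
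*Let $\mathscr W\in\mathscr B_s$ have loss at most $\varepsilon>0$ at $u$. Then, for any b.c.'s and any single-site dynamics for the $\mathscr W$-Gibbs distributions $Q_n$, the burn-in times satisfy*
$$\liminf_{n\to\infty}\tau_n\ge\frac{\pi_*\Delta^3}{32\,\varepsilon}.$$

**PROOF.** The mixture $Q=\pi_-Q^-+\pi_+Q^+$ belongs to $\Gamma_s(\mathscr U-t(u)\mathscr G)$ and has $E_Q(\mathscr G_0)=u$. By (2.3), $I_{\mathscr U}(Q)=i(u)$. By (2.2),
$$2i(u)-\varepsilon\le i_{\mathscr W}(u)\le2i(u)-I_{\mathscr W}(Q).$$
Since $I_{\mathscr W}$ is affine and nonnegative, $I_{\mathscr W}(Q^\pm)\le\varepsilon/\pi_*$. Let $\mu^\pm=Q^\pm_{\Lambda_n}$. By (2.1), applied to $\mathscr W$,
$$H(\mu^\pm|Q_n)\le|\Lambda_n|\big(\varepsilon/\pi_*+o(1)\big). \tag{5.1}$$
Moreover $|\nabla T_n|\le2\|\mathscr G\|/|\Lambda_n|$ and $E_{\mu^\pm}T_n\to u_\pm$, so that
$$\bar d(\mu^+,\mu^-)\ge\Delta-o(1). \tag{5.2}$$

Let $\mu$ be either of $\mu^\pm$, and let $\psi_r=d\mu_r/dQ_n$. For fixed $n$, the function $\psi_0$ is bounded above and away from zero, and hence so is $\psi_r$. If $|\nabla\phi|\le1/|\Lambda_n|$, then
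$$\frac d{dr}H(\mu_r|Q_n)=-\mathcal E(\psi_r,\log\psi_r),\qquad\frac d{dr}E_{\mu_r}\phi=-\mathcal E(\psi_r,\phi).$$
For positive numbers $z,z'$,
$$(z-z')^2\le\tfrac12(z+z')(z-z')(\log z-\log z').$$
The Cauchy–Schwarz inequality, reversibility and $\int\lambda_j\,d\rho\le1$ therefore give
$$\mathcal E(\psi_r,\phi)^2\le\frac{\mathcal E(\psi_r,\log\psi_r)}{2|\Lambda_n|}.$$
Integrating in time and applying the Cauchy–Schwarz inequality once more, we get
$$\bar d(\mu_r,\mu)\le\Big(\frac{r\,H(\mu|Q_n)}{2|\Lambda_n|}\Big)^{1/2}.$$

Let $r^*=\pi_*\Delta^2/(8\varepsilon)$. By (5.1), the last bound is at most $\Delta/4+o(1)$ for $r\le r^*$. By (5.2) and the triangle inequality,
$$\bar d(\mu_r^+,Q_n)+\bar d(\mu_r^-,Q_n)\ge\Delta/2-o(1),\qquad0\le r\le r^*.$$
Integration gives $2\tau_n\ge r^*(\Delta/2-o(1))$. □

Combining this with Theorem 3.1(iv) determines the trade-off.

**COROLLARY 5.2.** *Let $u$ be as in Theorem 5.1. Let $\tau^*(\varepsilon)$ be the infimum of $\limsup_n\tau_n$ over all $\mathscr W\in\mathscr B_s$ with loss at most $\varepsilon$ at $u$, all b.c.'s and all single-site dynamics. Then there are constants $c,C>0$ such that*
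$$c/\varepsilon\le\tau^*(\varepsilon)\le C/\varepsilon,\qquad0<\varepsilon<1.$$

Theorem 5.1 also explains why Dobrushin's condition, the criterion for fast relaxation used in [1], could not give Theorem 3.1(iii). If that condition holds with constant $1-\gamma$, the usual coupling bounds the gap of the Gibbs sampler below by $\gamma$ and its burn-in time above by $1/\gamma$. At a coexistence level this forces $\gamma\le C\varepsilon$.

We close this section with the example of [1]. Let $d=2$, $S=\{-1,+1\}$ and $\rho$ be uniform. Let $\mathscr U$ be the Ising potential at inverse temperature $\beta>\beta_c$ in a negative external field, and let $T_n$ be the magnetization. Denote the spontaneous magnetization by $u_\beta$.

For $|u|<u_\beta$, the efficient potential is the Ising potential in zero field. With free b.c., the gap of its Gibbs sampler is exponentially small in the side of the square (Cesi, Guadagni, Martinelli and Schonmann [4]). Theorem 3.1 replaces it by one finite-range potential with loss at most $\varepsilon$ on all of $[-u_\beta,u_\beta]$, a single phase and gap at least $1-\varepsilon$. Corollary 5.2 applies at each $|u|<u_\beta$.

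In this example other b.c.'s can also be used. For finite-range planar systems with finite spin space, Martinelli, Olivieri and Schonmann [12] proved that property (ii) implies strong mixing on squares. The gap for $\mathscr W$ is then bounded away from zero uniformly in the b.c., on squares whose side is a multiple of a fixed integer. This bound may depend on $\varepsilon$ and need not be close to $1$.

## 6. Discussion.

Theorem 3.1 describes what the class of Gibbs sampling distributions can achieve. It is not a competitive algorithm, for two reasons.

The first is the size of the interaction. The function $\Phi$ is explicit and does not depend on $n$, but it involves at least $\varepsilon^{-8}$ spins, and its direct evaluation is exponential in that number. We have not tried to optimize the range. As in [1], the likelihood ratio also contains a ratio of partition functions, which must be computed separately.

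The second is that a fixed loss may cost a factor $e^{\varepsilon|\Lambda_n|}$ in the variance. For large $n$ this exceeds a slowdown of surface order. We therefore make no claim that the ratio (1.1) is smaller than for the efficient potential. What the theorem shows is that, with free b.c., no positive lower bound on the loss follows from uniqueness of the phase or from a lower bound $\gamma<1$ on the spectral gap. At a coexistence level such a bound does follow from a bound on the burn-in time, and Corollary 5.2 gives its order.

Two questions remain open. The upper bound in Corollary 5.2 is attained by the rates $\kappa\,\ell(\nabla\Theta)$, and we have not proved it for the Gibbs sampler, because comparison of Dirichlet forms does not preserve burn-in times. Also, for $d\ge3$ our gap estimate is confined to free b.c., since (3.7) requires all the spins of a block to be updated. It would be interesting to know whether nearly efficient potentials can be made strongly mixing, uniformly in the b.c., in every dimension.
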